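# On Interpolation of Polynomials Excluded from Reproducing Kernel Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

The reproducing kernel Hilbert space of the inverse multiquadric \((1+|x-y|^2)^{-\beta}\) on an open subset of \(\mathbb R^d\) contains no non-zero polynomials. For \(\beta>d/2\) we prove that polynomials of degree less than \(2\beta-d\) nevertheless satisfy the power function error bound of kernel interpolation, uniformly over all sets of nodes. This threshold is sharp. If \(d\ge2\) and a polynomial has degree at least \(2\beta-d\), then every non-empty open set contains a dense sequence of nodes along which its interpolants are unbounded almost everywhere. The same happens on the whole real line, whereas on a bounded interval all polynomials satisfy the bound.

## 1 Introduction

One of the main reasons to ask whether a function \(f\) belongs to a reproducing kernel Hilbert space (RKHS) is the estimate
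\[
|f(x)-I_Xf(x)|\le C\,P_X(x), \tag{1.1}
\]
where \(I_Xf\) is the kernel interpolant at the nodes \(X\) and \(P_X\) is the power function, or kriging standard deviation. Elements of the RKHS satisfy (1.1) with one constant for all \(X\), however badly the nodes are placed (Wendland, 2005, Chapter 11).

For analytic kernels the simplest functions fail to be in the RKHS. Minh (2010) excluded polynomials for the Gaussian kernel, and Dette and Zhigljavsky (2021) did so under moment conditions. Karvonen (2021) showed that decaying analytic translation-invariant kernels on the line exclude all analytic functions that stay away from zero at infinity. Karvonen (2026, Theorem 2.4) excludes polynomials in every dimension when the spectral density decays exponentially. Convergence of interpolants outside the RKHS is known for Sobolev kernels and quasi-uniform nodes (Narcowich et al., 2006; Ehring et al., 2025), and for the Gaussian kernel and arbitrary nodes on an interval (Yarotsky, 2013).

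This note asks how far non-inclusion can be strengthened to a failure of (1.1). For inverse multiquadrics with \(\beta>d/2\) the answer is exact. On open subsets of \(\mathbb R^d\) with \(d\ge2\), and on \(\mathbb R\), the strengthening is true precisely for polynomials of degree at least \(2\beta-d\), and for these even convergence fails (Theorem 2.10). On bounded intervals it is false for every polynomial (Theorem 2.6). Thus the decay of the kernel, which in Karvonen (2021) keeps polynomials out of the RKHS, also determines which of them behave as if they were in it. We have not found these results in the literature.

The proofs borrow the weighted energy method and the localisation formula of Schrödinger operator theory (Agmon, 1982; Cycon et al., 1987), together with Gaussian windows from time-frequency analysis (Gröchenig, 2001). The closest earlier decay estimates concern cardinal functions on grids (Buhmann, 2003, Chapter 4) and inverses of matrices with polynomial decay (Jaffard, 1990). Those depend on the spacing of the nodes or on a condition number, and ours do not.

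## 2 Results

Let \(K(x,y)=\Phi(x-y)\) be a strictly positive-definite kernel on \(\mathbb R^d\) with \(\Phi(0)=1\). Its RKHS on \(\mathbb R^d\) is \(H_K\), with norm \(\|\cdot\|_K\). We write \(\langle y\rangle=(1+|y|^2)^{1/2}\) and let \(K_\beta\) be the inverse multiquadric, for which \(\Phi(y)=\langle y\rangle^{-2\beta}\). For finite \(X\), the interpolant \(I_Xf\) is the linear combination of \(K(\cdot,z)\), \(z\in X\), that equals \(f\) on \(X\).

A *measure* will be a finitely supported real measure. We set
\[
\mu(f)=\int f\,d\mu,\qquad (\mu,\nu)=\iint K(u,v)\,d\mu(u)\,d\nu(v),\qquad \|\mu\|^2=(\mu,\mu).
\]
Aronszajn's characterisation (Paulsen and Raghupathi, 2016, Theorem 3.11) says that \(f\in H_K\) and \(\|f\|_K\le M\) if and only if
\[
|\mu(f)|\le M\|\mu\|\quad\text{for every measure }\mu. \tag{2.1}
\]
The bound (1.1) asks for this inequality only for the error functionals \(\lambda_{X,x}(f)=f(x)-I_Xf(x)\). The measure \(\lambda=\lambda_{X,x}\) is \(\delta_x\) minus its orthogonal projection onto the measures on \(X\), and \(P_X(x)=\|\lambda\|\le1\). For any function \(\varphi\), the measure \(\varphi\lambda-\varphi(x)\lambda\) is supported on \(X\). Hence
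\[
(\varphi\lambda,\lambda)=\varphi(x)\|\lambda\|^2. \tag{2.2}
\]
The following case shows how this identity is used.

**Proposition 2.1.** Let \(K=K_\beta\) with \(0<\beta\le1\) and \(d\ge1\). Then \(|1-I_X1(x)|\le P_X(x)\) for every finite \(X\subset\mathbb R^d\) and \(x\in\mathbb R^d\).

**Proof.** The kernel \((1+|u-v|^2)^\beta-1\) is conditionally negative-definite and vanishes on the diagonal. By Schoenberg's theorem (Berg et al., 1984, Chapter 3), on \(X\cup\{x\}\) it equals \(|T(u)-T(v)|^2\) for a map \(T=(T_i)\) into a Euclidean space. We may take \(T(x)=0\). For \(\lambda=\lambda_{X,x}\), equation (2.2) gives \((|T|^2\lambda,\lambda)=0\), so
\[
\lambda(1)^2=\iint\big(1+|T(u)-T(v)|^2\big)K(u,v)\,d\lambda(u)\,d\lambda(v)=\|\lambda\|^2-2\sum_i\|T_i\lambda\|^2. \qquad\square
\]

These kernels have the complete Pick property, and the proposition can also be viewed as a boundary case of the known contractivity of extremal multipliers (McCullough and Trent, 2000). The results below do not use such structure.

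### 2.1 General Error Bound

Call \(K\) *admissible of order* \(\tau>d\) if \(|\Phi(y)|\le C\langle y\rangle^{-\tau}\) and \(\Phi(y)=\int e^{iy\cdot\xi}S(\xi)\,d\xi\), where \(S\) is integrable, continuous and strictly positive, and is smooth for \(|\xi|>1\) with
\[
|D^\alpha S(\xi)|\le C_\alpha S(\xi)\quad\text{for all }\alpha\text{ and }|\xi|>1.
\]
For \(\beta>d/2\) the kernel \(K_\beta\) is admissible of order \(2\beta\). Indeed, \(S(\xi)\) is a multiple of \(|\xi|^{\beta-d/2}\mathcal K_{\beta-d/2}(|\xi|)\) (Wendland, 2005, Theorem 6.13), and the modified Bessel functions satisfy \(-2\mathcal K_\nu'=\mathcal K_{\nu-1}+\mathcal K_{\nu+1}\) and \(\mathcal K_\nu(t)\asymp t^{-1/2}e^{-t}\) for \(t\ge1\).

From now on \(K\) is admissible and \(\eta\) is fixed with \(0<\eta<\min\{1,\tau-d\}\). The positive constants \(c,C\) never depend on the measures, the nodes or the variables \(y,z\). Since \(\log S\) is the sum of a Lipschitz function and a bounded function, there is \(A\ge1\) such that
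\[
S(\xi+\omega)\le Ce^{A|\omega|}S(\xi),\qquad\text{and in particular}\qquad S(\xi)\ge ce^{-A|\xi|}. \tag{2.3}
\]
With \(\hat\mu(\xi)=\int e^{iu\cdot\xi}d\mu(u)\) we have \(\|\mu\|=\|\hat\mu\|_{L^2(S)}\). Let
\[
\mathcal T=\{u+iv\in\mathbb C^d:|v|\le A\},\qquad \psi(u)=e^{-\pi u\cdot u/2},\qquad \psi_y=\psi(\cdot-y).
\]
Note that \(\int\psi_y^2\,dy=1\).

**Lemma 2.2.** (a) If \(g\) is holomorphic near \(\mathcal T\) and \(|g(u+iv)|\le Me^{-|u-y|}\) on \(\mathcal T\) for some \(y\in\mathbb R^d\), then \(\|g\mu\|\le CM\|\mu\|\).

(b) For \(\theta\in\{1/2,1\}\) we have \(\int\|\psi_y^\theta\mu\|^2dy\le C\|\mu\|^2\).

**Proof.** (a) A contour shift gives \(g(u)=\int e^{iu\cdot\omega}\tilde g(\omega)\,d\omega\) with \(|\tilde g(\omega)|\le CMe^{-A|\omega|}\). Then \(\widehat{g\mu}=\int\hat\mu(\cdot+\omega)\tilde g(\omega)\,d\omega\). By (2.3), \(\|\hat\mu(\cdot+\omega)\|_{L^2(S)}\le Ce^{A|\omega|/2}\|\mu\|\), and Minkowski's inequality applies.

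(b) The integral is the squared norm of \(\mu\) for the kernel \(\Phi\cdot(\psi^\theta*\psi^\theta)\). Its spectral density is the convolution of \(S\) with a Gaussian, which is at most \(CS\) by (2.3). \(\square\)

Fix an integer \(j>\tau+d+2\). The low frequencies of a measure \(\nu\) near \(z\) are measured by the Sobolev norm
\[
[\nu]_z=\|V_{\nu,z}\|_{H^j(|\xi|<2)},\qquad\text{where}\quad V_{\nu,z}(\xi)=\int e^{i(u-z)\cdot\xi}\psi_z(u)\,d\nu(u).
\]

**Lemma 2.3.** We have \(|\nu(\psi_z)|\le C[\nu]_z\) and \([\nu]_z\le C\|\nu\|\). For every \(N\),
\[
|(\psi_y\mu,\psi_z\nu)|\le C_N\|\mu\|\big(\langle y-z\rangle^{-\tau}[\nu]_z+\langle y-z\rangle^{-N}\|\nu\|\big). \tag{2.4}
\]
If \(K=K_\beta\) and \(\tau=2\beta\), then also
\[
\big|(\psi_y\mu,\psi_z\nu)-\Phi(y-z)\mu(\psi_y)\nu(\psi_z)\big|\le C\langle y-z\rangle^{-\tau-1}\|\mu\|\|\nu\|. \tag{2.5}
\]

**Proof.** Let \(U=V_{\mu,y}\), \(V=V_{\nu,z}\) and \(t=y-z\). Lemma 2.2(a) with \(g(u)=(u-z)^\alpha\psi_z(u)\) gives \(\|D^\alpha V\|_{L^2(S)}\le C_\alpha\|\nu\|\), and likewise for \(U\). As \(V(0)=\nu(\psi_z)\), the first two claims follow from Sobolev's embedding and the positivity of \(S\). Moreover,
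\[
(\psi_y\mu,\psi_z\nu)=\int e^{it\cdot\xi}\,U\overline VS\,d\xi .
\]
Let \(\chi\) be smooth, supported in \(|\xi|<2\) and equal to one for \(|\xi|\le3/2\). Every derivative of \((1-\chi)U\overline VS\) has \(L^1\)-norm \(O(\|\mu\|\|\nu\|)\). This part of the integral is therefore \(O(\langle t\rangle^{-N}\|\mu\|\|\nu\|)\).

For the other part write \(\chi U\overline V(\xi)=\int e^{-iu\cdot\xi}w(u)\,du\). Then \(|w(u)|\le C\langle u\rangle^{-j}[\mu]_y[\nu]_z\) and \(\int w=\mu(\psi_y)\nu(\psi_z)\), and the contribution is \(\int\Phi(t-u)w(u)\,du\). Now (2.4) follows from \(|\Phi(t-u)|\le C\langle t\rangle^{-\tau}\langle u\rangle^\tau\). For \(K_\beta\) we have \(|\Phi(t-u)-\Phi(t)|\le C\langle t\rangle^{-\tau-1}\langle u\rangle^{\tau+2}\), which gives (2.5). \(\square\)

To a measure \(\lambda\) we associate
\[
a(y)=\|\psi_y\lambda\|,\quad m(y)=\lambda(\psi_y^2),\quad G(y,z)=(\psi_y^2\lambda,\psi_z^2\lambda),\quad N_s^2=\int\langle y\rangle^{2s}a(y)^2dy.
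\]
Every \(N_s\) is finite because \(\lambda\) has finite support. Lemma 2.3 and the identity \(\lambda(f)=\int\lambda(\psi_y^2f)\,dy\) give
\[
|m|\le Ca,\qquad |G(y,z)|\le C\langle y-z\rangle^{-\tau}a(y)a(z),\qquad |\lambda(f)|\le\int a(y)\|\psi_yf\|_K\,dy. \tag{2.6}
\]
We shall consider measures for which
\[
|(\psi_y^2\lambda,\lambda)|\le M^2e^{-|y|}\quad\text{for all }y\in\mathbb R^d. \tag{2.7}
\]
By (2.2), \(\lambda_{X,x}\) satisfies (2.7) with \(M=CP_X(x)\), uniformly for \(x\) in a bounded set. A *weight of order* \(s>0\) is a \(C^1\) function \(F\) with \(F(y)\asymp\langle y\rangle^s\) and \(|\nabla F(y)|\le C\langle y\rangle^{s-1}\).

**Lemma 2.4.** Suppose that \(\lambda\) satisfies (2.7).

(a) If \(F\) is a weight of order \(s\), then
\[
cN_s^2\le CM^2-J,\qquad\text{where}\quad J=\iint_{|z|\le|y|/2}\big(F(y)-F(z)\big)^2G(y,z)\,dy\,dz.
\]

(b) If \(s<\tau-d/2\), then \(N_s\le CM\). In particular, \(\int\langle z\rangle^\eta a(z)\,dz\le CM\).

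**Proof.** Integrating (2.7) gives \(\|\lambda\|\le CM\), so \(N_0\le CM\) by Lemma 2.2(b). Splitting the integral at a large radius, we get
\[
N_{s'}\le\varepsilon N_s+C_\varepsilon M\qquad\text{for }s'<s\text{ and }\varepsilon>0. \tag{2.8}
\]

(a) Put \(\varphi_0=L+F\) and \(\varphi=\varphi_0*\psi^2\). The Lipschitz constant of \(\log\varphi_0\) tends to zero as \(L\to\infty\). Since
\[
\varphi(u+iv)=\int\varphi_0(u-t)\psi^2(t+iv)\,dt\qquad\text{and}\qquad\int\psi^2(t+iv)\,dt=1,
\]
we can fix \(L\) so that \(|\varphi(u+iv)|\ge\varphi_0(u)/2\) on \(\mathcal T\). Lemma 2.2(a) with \(g=\langle y\rangle^s\psi_y^{1/2}/\varphi\) then gives \(\langle y\rangle^sa(y)\le C\|\psi_y^{1/2}\varphi\lambda\|\). Hence \(N_s\le C\|\varphi\lambda\|\) by Lemma 2.2(b).

The function \(G\) is symmetric and \(\int G(y,z)\,dz=(\psi_y^2\lambda,\lambda)\). Therefore
\[
\begin{aligned}
\|\varphi\lambda\|^2&=\iint\varphi_0(y)\varphi_0(z)G(y,z)\,dy\,dz\\
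&=\int\varphi_0(y)^2(\psi_y^2\lambda,\lambda)\,dy-\iint_{|z|\le|y|}\big(F(y)-F(z)\big)^2G(y,z)\,dy\,dz.
\end{aligned}
\]
The first term is at most \(CM^2\). In the region \(|y|/2<|z|\le|y|\) we have \(|F(y)-F(z)|\le C\langle y\rangle^s\min\{1,|y-z|/\langle y\rangle\}\), so that
\[
\big(F(y)-F(z)\big)^2\le C\langle y\rangle^{s-\eta/2}\langle z\rangle^{s-\eta/2}\langle y-z\rangle^\eta.
\]
As \(\langle\cdot\rangle^{\eta-\tau}\) is integrable, (2.6) and Young's inequality bound the contribution of this region by \(CN_{s-\eta/2}^2\). This term is absorbed using (2.8).

(b) We may assume that \(d/2<s<\tau-d/2\). Take \(F=\langle\cdot\rangle^s\) and \(d/2<s'<s\). By (2.6) and the Cauchy–Schwarz inequality,
\[
|J|\le C\int\langle y\rangle^{2s-\tau}a(y)\,dy\int a(z)\,dz\le CN_sN_{s'}.
\]
Part (a) and (2.8) give \(N_s\le CM\). The last claim follows by taking \(s>\eta+d/2\). \(\square\)

**Theorem 2.5.** Let \(K\) be admissible of order \(\tau\) and let \(0\le k<\tau-d\). Suppose that \(f\colon\mathbb R^d\to\mathbb R\) satisfies \(\psi_yf\in H_K\) and \(\|\psi_yf\|_K\le C\langle y\rangle^k\) for all \(y\). Then
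\[
|f(x)-I_Xf(x)|\le C\langle x\rangle^kP_X(x)
\]
for every finite \(X\subset\mathbb R^d\) and \(x\in\mathbb R^d\). This applies to every polynomial of degree \(k<\tau-d\).

**Proof.** Choose \(s\) with \(k+d/2<s<\tau-d/2\) and let \(\lambda=\lambda_{X,x}\). Lemma 2.4(b) and translation-invariance give
\[
\int\langle y-x\rangle^{2s}a(y)^2dy\le CP_X(x)^2, \tag{2.9}
\]
with \(C\) independent of \(x\). By (2.6),
\[
|\lambda(f)|\le C\langle x\rangle^k\int\langle y-x\rangle^ka(y)\,dy\le C\langle x\rangle^kP_X(x).
\]
The functions \(u^\alpha\psi(u)\) lie in \(H_K\) by (2.3) and the Fourier description of the RKHS (Wendland, 2005, Theorem 10.12). Expanding a polynomial \(p\) of degree \(k\) about \(y\) thus shows that \(\|\psi_yp\|_K\le C\langle y\rangle^k\). \(\square\)

We record one more consequence of (2.4). For \(s>0\) put \(W_s(y)=\int\langle y-z\rangle^{-\tau}\langle z\rangle^sa(z)\,dz\). Since \(\delta_y=\psi_y\delta_y\),
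\[
(\delta_y,\lambda)=\int_{|z|\le|y|/2}(\delta_y,\psi_z^2\lambda)\,dz+O\big(\langle y\rangle^{-s}W_s(y)\big). \tag{2.10}
\]
By the Cauchy–Schwarz inequality, \(W_s(y)^2\le C\int\langle y-z\rangle^{-\tau}\langle z\rangle^{2s}a(z)^2dz\). Consequently, for every \(1\)-separated set \(Y\),
\[
\int W_s(y)^2dy+\sum_{y\in Y}W_s(y)^2\le CN_s^2. \tag{2.11}
\]

### 2.2 Bounded Intervals

For analytic kernels on a bounded interval the restriction on the degree disappears.

**Theorem 2.6.** Let \(d=1\), let \(K\) be admissible with \(S(\xi)\le Ce^{-c|\xi|}\), and let \(\Omega\) be a bounded interval. For every polynomial \(p\) there is \(C\) such that \(|p(x)-I_Xp(x)|\le CP_X(x)\) for all finite \(X\subset\Omega\) and \(x\in\Omega\).

**Proof.** We may assume that \(x\notin X\). Let \(\lambda=\lambda_{X,x}/P_X(x)\), which satisfies (2.7) with \(M=C\). By (2.6) it suffices to prove that \(N_s\le C\) for each fixed \(s\ge\tau\). Put \(n=|X|+1\) and \(\rho=\log n\).

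Let \(\kappa=\pi/(4A)\), so that \(|\tanh(\kappa\,\cdot)|\le1\) on \(\mathcal T\). The function
\[
h=1-\prod_{z\in X\cup\{x\}}\tanh^2\big(\kappa(\cdot-z)\big)
\]
equals one on the support of \(\lambda\) and satisfies \(|h(u+iv)|\le Cne^{-2\kappa|u|}\) on \(\mathcal T\). Lemma 2.2(a) gives \(a(y)=\|\psi_yh\lambda\|\le Cne^{-2\kappa|y|}\). This settles the case of bounded \(n\), so let \(n\) be large. It also shows that
\[
a(y)\le Ce^{-\kappa|y|}\quad\text{for }|y|\ge\rho/\kappa. \tag{2.12}
\]

The function \(r(y)=(\delta_y,\lambda)=\int e^{-iy\xi}\hat\lambda(\xi)S(\xi)\,d\xi\) vanishes on \(X\). As \(S\) decays exponentially, \(r\) is holomorphic and bounded by \(C\) on a fixed strip \(|\operatorname{Im}y|\le\pi/(4\kappa_0)\). By the maximum principle, for real \(y\),
\[
|r(y)|\le C\prod_{z\in X}\big|\tanh\big(\kappa_0(y-z)\big)\big|\le C\exp\big(-cne^{-2\kappa_0|y|}\big).
\]
Hence \(|r(y)|\le Ce^{-c\sqrt n}\) for \(|y|\le\rho/(4\kappa_0)\).

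Let \(b(z)=[\psi_z\lambda]_z\le Ca(z)\) and \(B=\int b(z)\,dz\). Write \(\gamma_l(u)=u^l\psi(u)^2\). Plancherel's theorem in \(z\) gives
\[
\int b(z)^2dz\le C\sum_{l=0}^j\int_{-2}^2\int|\hat\lambda(\omega)|^2|\hat\gamma_l(\xi-\omega)|^2d\omega\,d\xi\le C\int|\hat\lambda|^2S^2\,d\omega\le C\|r\|_{L^2}^2,
\]
where we used (2.3) and the Gaussian decay of \(\hat\gamma_l\). With (2.12) this yields
\[
B\le C\big(\rho^{1/2}\|r\|_{L^2}+n^{-1}\big).
\]

On the other hand, (2.10), Lemma 2.4(b) and (2.4) with \(N=s+1\) give
\[
|r(y)|\le C\big(\langle y\rangle^{-\tau}B+\langle y\rangle^{-s-1}+\langle y\rangle^{-s}W_s(y)\big).
\]
Using this for \(|y|>\rho/(4\kappa_0)\), and the smallness of \(r\) elsewhere, we obtain from (2.11)
\[
\|r\|_{L^2}\le C\rho^{1/2-\tau}B+C\rho^{-s}(1+N_s).
\]
Since \(\tau>1\), it follows that \(B\le C\rho^{1/2-s}(1+N_s)\) for large \(n\).

Finally, take \(F=\langle\cdot\rangle^s\) in Lemma 2.4(a). By (2.4) and (2.12),
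\[
\begin{aligned}
|J|&\le C\int\langle y\rangle^{2s}a(y)\big(\langle y\rangle^{-\tau}B+\langle y\rangle^{-s-1}\big)dy\\
&\le CB\big(\rho^{s-\tau+1/2}N_s+1\big)+CN_s\le C\rho^{1-\tau}(1+N_s)^2+CN_s.
\end{aligned}
\]
For large \(n\) the inequality \(cN_s^2\le C+|J|\) forces \(N_s\le C\). \(\square\)

### 2.3 Inverse Multiquadrics

We now show that Theorem 2.5 is sharp. In this subsection \(K=K_\beta\), \(\tau=2\beta>d\), and \(\Omega\subset\mathbb R^d\) is non-empty and open, with \(\Omega=\mathbb R\) if \(d=1\). Fix a finite set \(X_0\subset\Omega\) and a polynomial \(p\) of degree \(k\ge\tau-d\) with leading homogeneous part \(p_k\). Put
\[
\sigma=k+d-\tau\ge0,\qquad D(R)=\int_1^Rt^{\sigma-1}dt,
\]
so that \(D(R)\to\infty\) as \(R\to\infty\).

After a rigid motion and a change of sign we may assume that \(0\in\Omega\) and \(p_k(e_1)>0\). Write \(y=(y_1,y')\). Choose \(\delta\in(0,1]\) so that \(p_k(y)\ge c|y|^k\) on the cone \(\Gamma'=\{|y'|\le2\delta y_1\}\), and let
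\[
\Gamma_R=\{y:|y'|\le\delta y_1,\ y_1\le R\}.
\]
For \(d=1\) these sets are \([0,\infty)\) and \([0,R]\). Constants may now depend on \(p\) and \(X_0\), but not on \(R\).

The next lemma provides nodes in \(\Omega\) that act like a lattice filling \(\Gamma_R\).

**Lemma 2.7.** For all large \(R\) there are a finite set \(X_R\) with \(X_0\subset X_R\subset\Omega\), an entire function \(h_R\), and a \(1\)-separated set \(Y_R\subset\{|y|\le CR\}\) such that

1. \(h_R=1\) on \(X_R\), and \(|h_R(u+iv)|\le Ce^{-\operatorname{dist}(u,\Gamma_R)}\) on \(\mathcal T\);
2. \(\sum_{y\in Y_R}\langle y\rangle^{\sigma-d}\ge cD(R)\);
3. \(P_{X_R}(y)\le\langle y\rangle^{-\tau-1}\) for every \(y\in Y_R\).

**Proof.** If \(d=1\), take \(Y_R=\mathbb Z\cap[0,R]\), \(X_R=X_0\cup Y_R\) and \(h_R=1-\prod_{z\in X_R}(1-\psi_z)\). Property 1 follows from \(|h_R|\le\exp(\sum_z|\psi_z|)-1\), and the others are clear.

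Let \(d\ge2\). For \(L\ge2\) consider the comb
\[
T=\{y\in\Gamma_R: y'\in L\mathbb Z^{d-1}\text{ or }y_1=R\},
\]
which is compact and connected, and the entire function
\[
g(u)=\int_{\operatorname{dist}(z,T)\le1}e^{-(u-z)\cdot(u-z)}dz.
\]
There are \(c_0,C_0>0\), depending only on \(d\), such that \(g\ge2c_0\) on \(T\) and
\[
|g(u+iv)|\le C_0e^{|v|^2-\operatorname{dist}(u,T)}.
\]
Fix \(L\) so that \(C_0e^{-L/2}<c_0\). By Sard's theorem, \(g|_{\mathbb R^d}\) has a regular value \(\theta\in(c_0,2c_0)\).

The level set \(\{g=\theta\}\subset\mathbb R^d\) is a finite union of compact connected real analytic hypersurfaces. A generic ray from \(0\in T\) crosses it transversally an odd number of times, and so crosses some component \(\Sigma\) an odd number of times. By the Jordan–Brouwer theorem, the origin is on the bounded side of \(\Sigma\). So is all of \(T\), which is connected and misses \(\Sigma\).

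Let \(z\in L\mathbb Z^d\cap\Gamma_{R-L}\), a subset of \(T\). The half-line \(\{z+\frac L2e_2-te_1:t\ge0\}\) stays at distance at least \(L/2\) from \(T\). It therefore misses \(\Sigma\) and lies on its unbounded side. Thus the segment from \(z\) to \(z+\frac L2e_2\) contains a point \(y(z)\in\Sigma\). Let \(Y_R\) consist of the points \(y(z)-y(0)\). They are \(1\)-separated and each is within distance \(L\) of its lattice point \(z\), which gives property 2.

The hypersurface \(\Sigma_0=\Sigma-y(0)\) contains \(Y_R\) and passes through \(0\in\Omega\). Elements of \(H_K\) are real analytic because \(S\) decays exponentially (Karvonen, 2026, Theorem 2.2). Any element that vanishes on \(\Sigma_0\cap\Omega\) thus vanishes on \(\Sigma_0\). Hence each \(K(\cdot,y)\), \(y\in Y_R\), is in the closed span of \(K(\cdot,u)\), \(u\in\Sigma_0\cap\Omega\). We can therefore obtain property 3 by letting \(X_R\) be the union of \(X_0\) and a finite subset of \(\Sigma_0\cap\Omega\). Finally, set
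\[
h_R(u)=1-\big(1-\theta^{-1}g(u+y(0))\big)\prod_{z\in X_0}\big(1-\psi_z(u)\big).
\]
This function equals one on \(X_R\), and expanding the product gives the bound in property 1. \(\square\)

Let \(\lambda=\lambda_{X_R,x}\). The measure \(\lambda-\delta_x\) is supported on \(X_R\) and has norm at most one. Lemma 2.2(a) with \(g=\psi_yh_R\) gives, uniformly in \(x\),
\[
\|\psi_y(\lambda-\delta_x)\|\le Ce^{-\operatorname{dist}(y,\Gamma_R)}. \tag{2.13}
\]

**Lemma 2.8.** There is a sequence \(R\to\infty\) along which \(E_R(x)=1-I_{X_R}1(x)\) has a finite non-zero limit for almost every \(x\in\mathbb R^d\).

**Proof.** We first show that \(\|\psi E_R\|_K\le C\). Let \(\|\nu\|\le1\), and let \(\lambda\) be \(\psi\nu\) minus its orthogonal projection onto the measures on \(X_R\). Then \(\lambda(1)=\nu(\psi E_R)\). By orthogonality and Lemma 2.2(a), \(\|\lambda\|\le C\) and
\[
|(\psi_y^2\lambda,\lambda)|=|(\psi_y^2\psi\nu,\lambda)|\le Ce^{-|y|}.
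\]
Lemma 2.4(b) and (2.6) give \(|\lambda(1)|\le C\), and (2.1) gives the claim.

By weak compactness, \(\psi E_R\) converges pointwise along a sequence to an element of \(H_K\). This limit is real analytic, so it is non-zero almost everywhere as soon as it is non-zero at one point. Take \(x=-te_1\) and \(\lambda=\lambda_{X_R,x}\), so that
\[
E_R(x)-1=\int(\lambda-\delta_x)(\psi_y^2)\,dy.
\]
By (2.13) the ball \(|y-x|\le t/2\) contributes \(O(t^de^{-t/2})\). By (2.9), with \(d/2<s<\tau-d/2\), its complement contributes \(O(t^{d/2-s})\). For a sufficiently large fixed \(t\) we thus have \(E_R(x)\ge1/2\) for all \(R\). \(\square\)

**Proposition 2.9.** Fix \(x\in\mathbb R^d\). As \(R\to\infty\),
\[
E_R(x)\big(I_{X_R}p(x)-p(x)\big)\ge\big(cE_R(x)^2-o(1)\big)D(R).
\]

**Proof.** Constants may here depend on \(x\). Let \(\lambda=\lambda_{X_R,x}\), so that the left-hand side is \(-\lambda(1)\lambda(p)\). Condition (2.7) holds with \(M=C\). By (2.13),
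\[
a(y)\le Ce^{-c|y|}\quad\text{if }y\notin\Gamma'\text{ or }|y|\ge4R. \tag{2.14}
\]
Lemma 2.4(b) bounds \(N_{\tau-d/2-\eta/2}\). Hence the Cauchy–Schwarz inequality gives
\[
\int\langle y\rangle^{k-\eta}a(y)\,dy\le C+C\Big(\int_{|y|\le4R}\langle y\rangle^{2\sigma-d-\eta}dy\Big)^{1/2}=o(D(R)). \tag{2.15}
\]
Since \(\int m=\lambda(1)\), Lemma 2.4(b) also gives
\[
\int_{|z|\le|y|/2}m(z)\,dz=\lambda(1)+O(\langle y\rangle^{-\eta}). \tag{2.16}
\]

Let \(s=(k+\tau)/2\), which exceeds one. Extend \(p_k\) from the part of the unit sphere in \(\Gamma'\) to a smooth positive function on the whole sphere. This yields a weight \(F\) of order \(s\) such that \(F^2\Phi=p_k\) on \(\Gamma'\cap\{|y|\ge1\}\). We evaluate both sides of the inequality in Lemma 2.4(a).

For \(|z|\le|y|/2\) we have \(|\Phi(y-z)-\Phi(y)|\le C\langle y\rangle^{-\tau-\eta}\langle z\rangle^\eta\). In this region, using (2.5) for the second line,
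\[
\begin{aligned}
\big(F(y)-F(z)\big)^2&=F(y)^2+O\big(\langle y\rangle^{2s-\eta}\langle z\rangle^\eta\big),\\
G(y,z)&=\Phi(y)m(y)m(z)+O\big(\langle y\rangle^{-\tau-\eta}\langle z\rangle^\eta a(y)a(z)\big).
\end{aligned}
\]
Multiply these and integrate. By Lemma 2.4(b), (2.15) and (2.16),
\[
J=\lambda(1)\int F^2\Phi\,m\,dy+o(D(R)).
\]
There is a polynomial \(q\) with leading part \(p_k\) such that \(q*\psi^2=p\), and then \(\lambda(p)=\int qm\,dy\). The difference \(F^2\Phi-q\) is \(O(\langle y\rangle^{k-1})\) on \(\Gamma'\) and \(O(\langle y\rangle^k)\) elsewhere. As \(\lambda(1)\) is bounded, (2.14) and (2.15) give \(J=\lambda(1)\lambda(p)+o(D(R))\). Therefore
\[
-\lambda(1)\lambda(p)\ge cN_s^2-o(D(R)). \tag{2.17}
\]

It remains to bound \(N_s\) from below. Inserting (2.5) and (2.16) in (2.10) gives
\[
(\delta_y,\lambda)=\lambda(1)\langle y\rangle^{-\tau}+O\big(\langle y\rangle^{-\tau-\eta}+\langle y\rangle^{-s}W_s(y)\big).
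\]
For \(y\in Y_R\), orthogonality and property 3 give
\[
|(\delta_y,\lambda)|=|(\lambda_{X_R,y},\lambda)|\le P_{X_R}(y)\le\langle y\rangle^{-\tau-1}.
\]
Since \(2(s-\tau)=\sigma-d\), it follows that
\[
\lambda(1)^2\langle y\rangle^{\sigma-d}\le C\langle y\rangle^{\sigma-d-2\eta}+CW_s(y)^2\qquad\text{for }y\in Y_R.
\]
Sum over \(Y_R\). The first term on the right contributes \(o(D(R))\), because \(Y_R\) is separated and lies in \(\{|y|\le CR\}\). Property 2 and (2.11) then yield \(N_s^2\ge(c\lambda(1)^2-o(1))D(R)\). Together with (2.17) this proves the proposition. \(\square\)

**Theorem 2.10.** Let \(K=K_\beta\) with \(\beta>d/2\). Let \(\Omega\subset\mathbb R^d\) be non-empty and open, with \(\Omega=\mathbb R\) if \(d=1\), and let \(p\) be a polynomial of degree \(k\).

(a) If \(k<2\beta-d\), then \(|p(x)-I_Xp(x)|\le C\langle x\rangle^kP_X(x)\) for all finite \(X\subset\mathbb R^d\) and \(x\in\mathbb R^d\). For every sequence \((x_n)\) that is dense in \(\Omega\), the interpolants \(I_{\{x_1,\dots,x_n\}}p\) converge to \(p\) locally uniformly on \(\mathbb R^d\).

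(b) If \(k\ge2\beta-d\), then there is a sequence \((x_n)\) of distinct points of \(\Omega\), dense in \(\Omega\), such that
\[
\limsup_{n\to\infty}|I_{\{x_1,\dots,x_n\}}p(x)|=\infty\quad\text{for almost every }x\in\mathbb R^d.
\]

**Proof.** (a) The bound is Theorem 2.5. By analyticity, the functions \(K(\cdot,x_n)\) span a dense subspace of \(H_K\). The power functions therefore decrease to zero on \(\mathbb R^d\), locally uniformly by Dini's theorem.

(b) For any finite \(X_0\subset\Omega\), Lemma 2.8 and Proposition 2.9 give a sequence of finite sets \(X_R\), with \(X_0\subset X_R\subset\Omega\), along which \(|I_{X_R}p|\to\infty\) almost everywhere.

Let \((z_l)\) be dense in \(\Omega\) and put \(X^{(0)}=\emptyset\). We can inductively choose finite sets \(X^{(l)}\subset\Omega\) that contain \(X^{(l-1)}\cup\{z_l\}\) and satisfy \(|I_{X^{(l)}}p|>l\) on the ball \(|x|\le l\), outside a set of volume at most \(2^{-l}\). Enumerate their union so that each \(X^{(l)}\) is an initial segment, and apply the Borel–Cantelli lemma. \(\square\)

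## 3 Examples

Consider first the inverse quadratic kernel \(K_1(x,y)=1/(1+|x-y|^2)\). In every dimension, constants satisfy
\[
|1-I_X1(x)|\le P_X(x)
\]
by Proposition 2.1. The constant one cannot be lowered, since both sides tend to one as \(|x|\to\infty\). For \(d=1\) we have \(2\beta-d=1\). All polynomials then satisfy (1.1) on bounded intervals, while constants are the only polynomials whose interpolants converge along every dense sequence in \(\mathbb R\).

Karvonen (2021, Section 3) gives
\[
f(x)=\exp\Big(-\sin(x)^2+\frac1{\sqrt{1+x^2}}\Big)
\]
as an example of a function outside the RKHS of \(K_1\), among other kernels. This function is bounded and holomorphic on the strip \(|\operatorname{Im}z|\le3/4\), so the Fourier transform of \(\psi_yf\) is \(O(e^{-3|\xi|/4})\) uniformly in \(y\). Since \(S(\xi)=\frac12e^{-|\xi|}\), the norms \(\|\psi_yf\|_K\) are bounded. By Theorem 2.5, \(f\) satisfies (1.1) for all finite \(X\subset\mathbb R\) and \(x\in\mathbb R\).

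For the kernel \((1+|x-y|^2)^{-2}\) on a disc in the plane, the threshold is \(2\beta-d=2\). Affine functions are recovered from every dense sequence of nodes. Every quadratic polynomial has a dense sequence along which its interpolants diverge, however small the disc is.

The analytic kernel \(K(x,y)=\prod_{i=1}^d\operatorname{sech}(x_i-y_i)\) has spectral density \(\prod_{i=1}^d\frac12\operatorname{sech}(\pi\xi_i/2)\) and is admissible of every order. Its RKHS on an open set contains no non-zero polynomial, yet Theorem 2.5 applies to all polynomials in every dimension.

The Gaussian kernel is not admissible, and our results say nothing about it. Inverse multiquadrics with \(\beta\le d/2\) are not admissible either. For them we have proved only Proposition 2.1, which requires \(\beta\le1\).
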